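# Sharp Horizons for Identifying Recurrent Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recurrent switching dynamical system, the continuous state steers the changes of regime. The switching law was recently shown to be identifiable under stickiness, transition separation and analyticity, from sequences of unspecified length. We determine how far this result can be improved. Call two Gaussian regimes *resonant* if their precision-weighted means differ by a constant, and let $c$ be the number of resonance classes among the $K$ regimes. For every choice of $K\ge2$ regimes, we construct an analytic switching law that is identified by $K-c+3$ consecutive states and by no fewer. This lower bound is exact: without any stickiness, separation or continuity, whatever $K-c+3$ states leave undetermined is never determined. All switching laws are identifiable if and only if no two regimes are resonant, and then three states suffice. The worst case, $K+2$, occurs in a planar model with arbitrarily strong stickiness and separation. If the switch may read two past states, no finite length suffices.

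## 1 Introduction

Switching models describe a time series through a few dynamical regimes and a rule for moving between them. In recurrent models [2, 3] this rule is a *gate*: a transition matrix $Q(z)$ that depends on the current continuous state. Statements about where switches occur, or how long a behaviour lasts, are statements about the gate. They are meaningful only if the data determine it.

Balsells-Rodas, Xiang, Sumba and Li [1] identify the gate when it is analytic and sticky, and when some histories with a common endpoint make each regime in turn the likely one. Their proof uses $T^*+1$ observations, where the history length $T^*$ is part of the assumption and is not bounded in terms of $K$. For a constant gate, their argument needs none of these conditions and only three observations. This leaves open whether the extra cost belongs to feedback or to the proof. We settle the question.

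- **A lower bound for all dynamics.** Every family of $K\ge 2$ Gaussian regimes with $c$ resonance classes admits an identifiable gate that needs $K-c+3$ states. If $c<K$, it also admits gates that are never identified.
- **A matching upper bound.** Sequences of length $K-c+3$ determine the law of the whole process, for arbitrary measurable gates. We describe all gates compatible with that law.
- **Limits under the existing assumptions.** A model satisfying every hypothesis of [1, Thms. 3.1 and 3.2] can need $K+2$ observations. Removing one inequality from those hypotheses allows a system that never switches to be indistinguishable from one that redraws its regime at every step.
- **Longer feedback.** A smooth gate that reads two past states can be identifiable from the whole process but from no finite length, even for $K=2$.

**Related work.** Three observations identify a full-rank hidden Markov model with linearly independent emissions [4, 5]. Autoregressive switching without feedback has been treated as a finite mixture over regime paths [6, 7, 8], building on [9]. Hu and Shum [10] identify nonparametric latent Markov models with feedback from five periods. They assume invertibility conditions and that certain cross-ratios of the transition density separate the latent values. Resonance is the Gaussian case in which those cross-ratios coincide.

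We use three earlier ideas. Solving for the gate from filters that share an endpoint is from [1]. Bounding a length by an increasing chain of subspaces is classical for functions of finite Markov chains and for probabilistic automata [11, 12]. Here the state includes a continuous variable, and Lemma A.2 supplies the reduction to finite dimension. Our non-identifiable examples use the mechanism of Rogers and Pitman [13], familiar from Brownian motion with a random drift [14].

| | Gate | Conditions | Length used | Shown optimal |
|---|---|---|---|---|
| [1], autonomous case | constant | none | $3$ | no |
| [1, Thm. 3.2] | analytic | sticky, separated | $T^*+1$ | no |
| This work, $c=K$ | measurable | none | $3$ | yes |
| This work, any $c$ | measurable | identifiable at some length | $K-c+3$ | yes |

*Table 1: Identification of the gate for analytic Gaussian regimes.*

## 2 Recurrent Switching Dynamical Systems

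The latent process consists of states $z_t\in\mathbb R^m$ and switches $s_t\in\{1,\dots,K\}$. Given the past, $s_{t+1}$ is drawn from row $s_t$ of $Q(z_t)$. Then $z_{t+1}$ is drawn from $g_{s_{t+1}}(\cdot\mid z_t)$. Throughout, a *model* satisfies the following two assumptions.

**Assumption (G) (Gaussian regimes).** $g_k(y\mid z)=\mathcal N(y;m_k(z),\Sigma_k)$, where $m_k$ is real analytic, $\Sigma_k\succ0$, and the pairs $(m_k,\Sigma_k)$ are distinct.

**Assumption (R) (Recurrent switching).** $Q$ is a Borel map into the stochastic matrices. For almost every $z$, each column of $Q(z)$ has a positive entry and each initial density $p(z_1=z,s_1=k)$ is positive.

These are (A2) and (A3) of [1], without diagonality or continuity, and with the initial densities required to be positive. Observations are images of $z_t$ and independent noise under a diffeomorphism, which is (A1) of [1]. As in [1, Sec. 3.2], we work in fixed latent coordinates. Our lower bounds therefore hold for every emission, even a known one.

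Theorems 3.1 and 3.2 of [1] also use the following conditions.

- **(A4)** $Q_{kk}\ge1-\epsilon>1/2$ for all $k$, on a non-empty open set $\mathcal Z$.
- **(A5)** There are $z^*$, $T^*$ and $\ell^*>\log\frac{1+\epsilon}{1-\epsilon}$ such that each regime $i$ has a history in $\mathcal Z$ of length $T^*$, ending at $z^*$, with two properties. *Margin:* $\log(g_i/g_j)>\ell^*$ on every transition, for all $j\neq i$. *Dominance:* $p(s_{T^*}=i\mid z_{1:T^*})>1/2$.
- **(A6)** A covariance separation condition. For equal diagonal covariances, it holds if no $m_k(z)$ ever lies in the convex hull of the other means.
- **(A7)** Some $m_k$ has an invertible Jacobian at some point.

**Identifiability desiderata.** We measure the length needed to recover the regimes and the gate. The initial law is a nuisance parameter.

**Definition 2.1 (Horizon).** The horizon $H$ of a model is the least $T\ge2$ such that every model with the same law of $z_{1:T}$ has, after relabelling, the same regimes and the same gate almost everywhere. If there is no such $T$, then $H=\infty$.

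**Definition 2.2 (Resonance).** Regimes $j$ and $k$ are resonant if $\Sigma_j^{-1}m_j-\Sigma_k^{-1}m_k$ is constant. This is an equivalence relation, and $c$ denotes its number of classes.

Linear regimes $m_k(z)=L_kz+v_k$ are resonant exactly when $\Sigma_j^{-1}L_j=\Sigma_k^{-1}L_k$. If only the intercept switches, as in the bouncing-ball dynamics of [1], then $c=1$.

**Forward vectors.** Vectors in $\mathbb R^K$ are rows unless stated otherwise. We write $e_k$ for the coordinate vectors and $\mathbf 1=(1,\dots,1)$. Let $\alpha_t=(p(z_{1:t},s_t=k))_k$ and $G=\operatorname{diag}(g_k)$, so that
$$\alpha_{t+1}=\alpha_t\,Q(z_t)\,G(z_{t+1}\mid z_t).$$
For each class $C$, write $\Sigma_k^{-1}m_k(z)=\eta_C(z)+u_k$ for $k\in C$, with constants $u_k$. Then $G(y\mid z)=A(z)E(z,y)B(y)$, where the factors are diagonal:
$$A_{kk}=g_k(0\mid z),\qquad E_{kk}=e^{\eta_C(z)\cdot y},\qquad B_{kk}=e^{u_k\cdot y-y^\top\Sigma_k^{-1}y/2}.$$
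Define $\beta_{t+1}$, a function of $z_{1:t}$, by
$$\beta_{t+1}=\alpha_tQ(z_t)A(z_t),\qquad\text{so that}\qquad \alpha_{t+1}=\beta_{t+1}E(z_t,z_{t+1})B(z_{t+1}).\tag{1}$$
A subspace of $\mathbb R^K$ is *split* if it is a direct sum of subspaces supported on single classes. Split subspaces are invariant under $E$. Let $W_t$ be the smallest split subspace containing $\beta_2,\dots,\beta_t$ almost surely, and let $W=\bigcup_tW_t$.

## 3 Identifiability Limits for Recurrent Switching

We present the results in four stages:

1. a lower bound for every choice of regimes (Section 3.1);
2. the matching upper bound (Section 3.2);
3. lower bounds under stickiness and separation (Section 3.3);
4. the loss of any finite bound under longer feedback (Section 3.4).

Complete proofs are in Appendix A.

### 3.1 A Lower Bound for Every Choice of Dynamics

Call the regimes *stable* if $|m_k(z)|\le\rho|z|+C_0$ for all $k$ and $z$, with $\rho<1$.

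**Theorem 3.1.** *Fix any $K\ge2$ regimes satisfying (G), with $c$ resonance classes. Each of the following holds for a continuum of models with distinct gates, whose gates and initial densities are analytic and strictly positive.*

*(i) The models share the law of $z_{1:K-c+2}$, and each has $H=K-c+3$.*

*(ii) Provided $c<K$, the models share the law of the whole process, so each has $H=\infty$.*

*For stable regimes, the models in (ii) can be taken stationary and ergodic. So can those in (i), with $c$ replaced by $\max(c,2)$.*

*Proof sketch.* See Appendix A.3. Within a class, the likelihood ratio of two regimes is a function of the old state times a function of the new one. A gate proportional to $\mathbf 1A^{-1}$ cancels the first factor, so the posterior odds within each class forget the history. We perturb this gate so that dependence on the history returns one regime per step. The parameter $\lambda$ indexing the family acts only on the last of these odds, and is invisible until the dependence reaches them.

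### 3.2 The Matching Upper Bound

**Theorem 3.2.** *Consider a model with $K$ regimes and $c$ classes, and any second model, marked by primes. The following are equivalent.*

*(a) The laws of $z_{1:K-c+3}$ agree.*

*(b) The laws of $z_{1:T}$ agree for all $T$.*

*(c) After relabelling, the regimes agree, and for almost every $z$,*
$$\alpha_1(z)Q(z)=\alpha_1'(z)Q'(z),\qquad W\,B(z)\,\big(Q(z)-Q'(z)\big)=0 .$$

*If the first model is stationary and $K\ge2$, the number $c$ in (a) may be replaced by $\max(c,2)$. The condition $W=\mathbb R^K$ is sufficient for $H<\infty$, and it is necessary when $Q$ has positive entries.*

*Proof sketch.* See Appendix A.2. Forward vectors of histories ending at $y$ span a subspace that could depend on $y$ in a complicated way. We show that it equals $W_tB(y)$ for almost every $y$, because different classes contribute exponentials with different frequencies. The chain $W_2\subseteq W_3\subseteq\cdots$ starts in dimension at least $c$ and stops growing at its first repetition.

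**Corollary 3.3.** *Fix $K\ge2$ regimes satisfying (G).*

*(i) The largest finite horizon over all gates and initial laws is $K-c+3$. For stable regimes, the largest over stationary models is $K-\max(c,2)+3$.*

*(ii) Every model with these regimes is identifiable if and only if no two regimes are resonant. In that case $H\le3$.*

Thus, for pairwise non-resonant regimes, stickiness, separation and analyticity of the gate can all be removed from [1, Thm. 3.2(ii)]. For every other choice of regimes, some condition on the switching process is unavoidable.

### 3.3 Stickiness and Separation Do Not Shorten the Horizon

The gates of Theorem 3.1 need not be sticky, so (A4)–(A7) might seem to permit a better bound. They do not. Consider a ball in the plane with $K$ possible velocities:
$$m_k(z)=z+v_k,\quad \Sigma_k=I,\quad v_k=(\cos\vartheta_k,\sin\vartheta_k),\quad \vartheta_k=\pi\Big(1-\frac{k}{K+1}\Big).\tag{2}$$
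These regimes satisfy (A6) and (A7), and have $c=1$.

**Theorem 3.4.** *For every $K\ge2$, $\epsilon\in(0,1/2)$ and $\ell^*>\log\frac{1+\epsilon}{1-\epsilon}$, there are models with regimes (2) and distinct analytic gates $Q_\lambda$, $\lambda\in[1/2,1]$, with the following properties.*

*(i) Each satisfies (A4) and (A5) with $\mathcal Z=\mathbb R^2$ and the given $\epsilon,\ell^*$.*

*(ii) They share the law of $z_{1:K+1}$, and each has $H=K+2$.*

*(iii) For $T\le K/(12\epsilon)$, their laws of $z_{1:T}$ differ in total variation by at most $2(6\epsilon T/K)^K$.*

*Proof sketch.* See Appendix A.4. Let
$$p(z)=\operatorname{softmax}(v_1\cdot z,\dots,v_K\cdot z).$$
A birth–death gate that is reversible for $p(z)$ keeps the filter equal to $p(z_t)$. Rare resets to regime 1 create a disturbance, which crosses one edge of the birth–death chain per step. The parameter $\lambda$ is the rate of the last edge.

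By (ii), no theorem assuming (A1)–(A7) and an analytic gate can identify the gate from fewer than $K+2$ observations. By (iii), the difficulty persists beyond that length. Testing between two of these gates with total error at most $1/2$ takes at least $2^{K-2}$ independent sequences whenever $T\le K/(12\epsilon)$.

**Understanding (A5).** Dominance cannot be obtained from stickiness and margins by taking $T^*$ large, and it cannot simply be dropped.

**Proposition 3.5.** *Take the regimes (2), with $s_1$ uniform and $z_1\sim\mathcal N(v_{s_1},I)$. The gates*
$$Q_\epsilon(z)=(1-\epsilon)I+\epsilon\,\mathbf 1^\top p(z),\qquad\epsilon\in[0,1],$$
*all generate the same process $(z_t)$. For $\epsilon<1/2$ they satisfy (A4), and they satisfy the margin part of (A5) for every $z^*$, $T^*$ and $\ell^*$.*

*Proof.* Since the $v_k$ have equal length, $p(z)G(y\mid z)\propto p(y)$. Also $\alpha_1\propto p(z_1)$ and $pQ_\epsilon=p$. By induction, the filter at time $t$ is $p(z_t)$. Hence $(z_t)$ is a Markov chain with kernel $\sum_kp_k(z)g_k(y\mid z)$, whatever $\epsilon$ is. The history
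$$z_t=z^*-(T^*-t)\,\tau v_i,\qquad t=1,\dots,T^*,\tag{3}$$
has $\log(g_i/g_j)=\tau(1-v_i\cdot v_j)$ on every transition. This exceeds $\ell^*$ for large $\tau$. ∎

At $\epsilon=0$ the regime never changes. At $\epsilon=1$ it is redrawn at each step, without regard to its previous value. This is consistent with the concentration lemma of [1, Lemma B.1], whose required length depends on the initial odds. Here the endpoint is fixed, so lengthening the history worsens those odds by exactly the evidence gained.

### 3.4 Feedback from Two Past States

Now let $s_{t+1}$ be drawn from row $s_t$ of $Q(z_{t-1},z_t)$, with $z_0=0$. Such a gate can respond to velocity as well as position. We compare models whose gates are Borel and have positive entries.

**Theorem 3.6.** *For any two regimes satisfying (G), there is such a model with a $C^\infty$ gate that is identified by the law of the whole process, but not by the law of $z_{1:T}$ for any finite $T$. The competing gates can be taken $C^\infty$.*

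*Proof sketch.* See Appendix A.5. Dependence on the history is created inside the unit ball and erased by any step of length at least one. It therefore needs time about $|z|$ to reach $z$, and until then part of the gate at $z$ is invisible.

## 4 Conclusions

For Gaussian regimes, the worst-case cost of feedback is determined by the number of resonance classes. Without resonance, three states identify any gate. With resonance, some gates are never identified, and the others can need exactly $K-c+3$ states. Stickiness and separation leave the worst case at $K+2$, and stationarity lowers it only to $K+1$.

**Limitations.** The lower bounds are worst-case statements, and their gates are tuned to the dynamics. We make no claim about small parametric classes, such as linear softmax gates. Our examples with horizon $K+2$ use non-Gaussian initial densities that vary with $\lambda$. The upper bound concerns population laws in fixed latent coordinates, so it addresses neither estimation rates nor recovery of the emission.

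## Appendix A Proofs

We use three standard facts. Distinct Gaussian densities are linearly independent [9]. So are the functions $y\mapsto e^{\omega\cdot y}$ for distinct frequencies $\omega\in\mathbb R^m$. A real analytic function on Euclidean space that is not identically zero has a null zero set.

By (R), $\alpha_t$ and $\beta_t$ have positive entries almost everywhere. In particular, the law of $z_{1:t}$ has the same null sets as Lebesgue measure.

### A.1 Two lemmas on forward vectors

The recovery of the regimes in the first lemma is [1, Thm. 3.2(i)]. We include the argument to keep track of the length.

**Lemma A.1.** *Two models have the same law of $z_{1:T}$, $T\ge2$, if and only if, after relabelling, their regimes agree and almost everywhere*
$$\alpha_1Q=\alpha_1'Q',\qquad \alpha_t\,(Q-Q')(z_t)=0\quad(2\le t\le T-1).\tag{4}$$

*Proof.* The density of $z_{1:t+1}$ is $\sum_k(\alpha_tQ)_k\,g_k(z_{t+1}\mid z_t)$. For almost every history, the weights are positive and the Gaussians are distinct.

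Suppose the laws agree. Linear independence at $t=1$ gives $K=K'$ and, for almost every $z_1$, a permutation matching the Gaussians. One permutation occurs on a set of positive measure. By analyticity it matches the regimes everywhere, and we relabel by it. Linear independence now gives $\alpha_tQ=\alpha_t'Q'$ for $t\le T-1$. Hence $\alpha_t=\alpha_t'$ for $2\le t\le T$, which yields (4).

Conversely, equal regimes and (4) give $\alpha_t=\alpha_t'$ for $2\le t\le T$ by induction. ∎

**Lemma A.2.** *Let $t\ge2$ and let $\varphi(y)$ be a measurable column vector. Then $\alpha_s\varphi(z_s)=0$ almost everywhere for all $2\le s\le t$ if and only if $W_tB(y)\varphi(y)=0$ for almost every $y$.*

*Proof.* Fix $s\ge2$. Let $\mu$ be the law of $(\beta_s,z_{s-1})$ and let $S$ be its support. Let $U$ be the smallest split subspace containing $\beta_s$ almost surely, and put
$$V(y)=\operatorname{span}\{\beta E(z,y):(\beta,z)\in S\}\subseteq U.$$
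By (1), Fubini's theorem and continuity in $(\beta,z)$, we have $\alpha_s\varphi(z_s)=0$ almost everywhere if and only if $V(y)B(y)\varphi(y)=0$ for almost every $y$. Since $W_t$ is the sum of the spaces $U$ over $s$, it suffices to show that $V(y)=U$ for almost every $y$.

Let $r=\max_y\dim V(y)$. Choose $(\beta^1,z^1),\dots,(\beta^r,z^r)\in S$ and a set $J$ of $r$ columns such that the corresponding minor $\Delta(y)$ of the rows $\beta^iE(z^i,y)$ is not identically zero.

For $l\notin J$, append a variable row $x$ and take the minor on the columns $J\cup\{l\}$. This is a linear form $x\,\psi^l(y)$. Its coefficients are linear combinations of exponentials $e^{\omega\cdot y}$, with $\omega$ in a finite set $\Omega$. By maximality of $r$, the form vanishes on $V(y)$. Writing $\beta_C$ for $\beta$ with the entries outside $C$ set to zero, we obtain
$$\sum_Ce^{\eta_C(z)\cdot y}\,\beta_C\,\psi^l(y)=0\qquad\text{for all }y\text{ and all }(\beta,z)\in S.$$

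The term for $C$ has frequencies in $\eta_C(z)+\Omega$. For distinct classes, $\eta_C-\eta_{C'}$ is analytic and non-constant, so it lies in the finite set $\Omega-\Omega$ only on a null set. For $\mu$-almost every $(\beta,z)$ the frequency sets are therefore disjoint, and each term vanishes identically in $y$. It follows that $U\psi^l(y)=0$ for all $y$ and all $l\notin J$.

The coefficient of $x_l$ in $x\,\psi^l(y)$ is $\pm\Delta(y)$, and no other coordinate outside $J$ appears. So where $\Delta(y)\neq0$, these $K-r$ forms are independent. There $\dim U\le r=\dim V(y)$, and hence $V(y)=U$. Finally, $\Delta\ne0$ almost everywhere. ∎

By Lemma A.2, the second condition in (4) is equivalent, for $T\ge3$, to
$$W_{T-1}\,B(z)\,(Q-Q')(z)=0\quad\text{for almost every }z.\tag{5}$$
In particular, $W_{T-1}=\mathbb R^K$ implies $H\le T$.

### A.2 Proof of Theorem 3.2 and Corollary 3.3

**Step I: the chain stabilises.** Put $M=BQA$, so that $\beta_{s+1}=\beta_sE(z_{s-1},z_s)M(z_s)$ for $s\ge2$. Suppose $W_{t+1}=W_t$, and let $\varphi$ be a constant column annihilating $W_t$. For $2\le s\le t$,
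$$\alpha_sQ(z_s)A(z_s)\varphi=\beta_{s+1}\varphi=0 .$$
Lemma A.2 gives $W_tM(z)\varphi=0$ almost everywhere. Taking $\varphi$ in a basis of the annihilator, we get $W_tM(z)\subseteq W_t$ almost everywhere. Since $W_t$ is also invariant under $E$, it contains every later $\beta_s$. Thus $W=W_t$.

The vector $\beta_2$ is positive, so $\dim W_2\ge c$. The chain can therefore grow at most $K-c$ times, and $W=W_{K-c+2}$. Lemma A.1 and (5) now give the equivalence of (a), (b) and (c).

**Step II: stationary models.** Only $c=1$ needs an argument, and we must show that $W=W_K$. If $\dim W_2\ge2$, this follows from Step I. Otherwise $W_2$ is spanned by a positive vector $u$. Stationarity gives
$$\alpha_1(y)=\int\alpha_2(z,y)\,dz=h(y)\,uB(y)$$
for a positive scalar function $h$. Then $\beta_2=h(z_1)\,uM(z_1)$, and this lies in $W_2$. So $W_2$ is invariant under $M$, and $W=W_2$.

**Step III: the rank condition.** Sufficiency of $W=\mathbb R^K$ follows from (c). For necessity, let $Q$ have positive entries and let a column $\varphi\neq0$ annihilate $W$. Put $d(z)=B(z)^{-1}\varphi$. In each of the two cases below, we choose a measurable $\zeta(z)>0$ small enough that $Q'$ and $\alpha_1'$ are well defined and positive.

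If two rows $j,l$ of $Q$ differ on a set of positive measure, take
$$Q'=\big(I+\zeta d\,(e_j-e_l)\big)Q,\qquad \alpha_1'=\alpha_1\big(I+\zeta d\,(e_j-e_l)\big)^{-1}.$$

Otherwise $Q=\mathbf 1^\top q(z)$ almost everywhere. Take $Q'=Q+\zeta d\,(e_1-q)$. Choose a positive $u\in W$, and let $\alpha_1'(z)$ be the multiple of $uB(z)$ with the same coordinate sum as $\alpha_1(z)$. Then $\alpha'_1d=0$.

In both cases $Q'$ is stochastic and $\alpha_1'Q'=\alpha_1Q$, so $\alpha_1'$ is an initial law. Condition (c) holds, while $Q'\neq Q$ on a set of positive measure. Hence $H=\infty$. ∎

For Corollary 3.3, the equivalence of (a) and (b) bounds every finite horizon, and Theorem 3.1(i) attains the bounds. If $c=K$, then $W_2=\mathbb R^K$ and $H\le 3$. If $c<K$, Theorem 3.1(ii) applies. ∎

### A.3 Proof of Theorem 3.1

**Notation.** Number the regimes so that $1,\dots,c$ represent the classes, and let $r(k)\le c$ be the representative of $k$. For $c\le j\le K$ and $k>c$, define
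$$U_j=\{x\in\mathbb R^K:x_l=x_{r(l)}\text{ for all }l>j\},\qquad d_k(z)=B(z)^{-1}(e_k-e_{r(k)})^\top .$$
The space $U_j$ is split and has dimension $j$. It contains $\mathbf 1$, and it contains $e_k$ for $c<k\le j$. By (1), for $t\ge2$,
$$\alpha_td_k(z_t)=E_{kk}(z_{t-1},z_t)\,\big(\beta_{t,k}-\beta_{t,r(k)}\big).\tag{6}$$

**Step I: the construction.** We specify an index $j_0$, a positive analytic probability vector $q(z)$, a column $D_{j_0}(z)$ and an initial law, in three cases.

- **Case 1: $c\ge2$.** Take $j_0=c$ and $q\propto\mathbf 1A^{-1}$.
- **Case 2: $c=1$, stationary version.** Take $j_0=2$ and $q\propto(\mathbf 1+\exp(z^{(1)})e_2)A^{-1}$, where $z^{(1)}$ is the first coordinate of $z$.
- **Case 3: $c=1$, unrestricted version.** Take $j_0=1$ and $q\propto\mathbf 1A^{-1}$.

In Cases 1 and 2, choose a probability measure $\nu$ on $\mathbb R^m$ and set
$$\alpha_1(y)=\int q(z)G(y\mid z)\,\nu(dz),\qquad D_{j_0}=(\alpha_{1,2}\,e_1-\alpha_{1,1}\,e_2)^\top.\tag{7}$$
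Each entry of $\alpha_1$ is the convolution of a non-zero finite measure with a Gaussian, so it is positive and analytic.

In Case 3, set $D_1=B^{-1}e_1^\top$. For $\lambda\in[1,2]$, let $\alpha_1(z)$ be the multiple of $(\mathbf 1+e_K/\lambda)B(z)$ whose entries sum to the standard normal density.

In all cases put $D_k=d_k$ for $k>j_0$. For $\lambda\in[1,2]$, define
$$Q_\lambda=\mathbf 1^\top q+\zeta\Big[\sum_{k=j_0}^{K-1}D_k\,(e_{k+1}-q)-\lambda D_K\,(e_2-q)\Big],\qquad \zeta=\frac{\prod_lq_l}{2\sum_{k=j_0}^K(1+|D_k|^2)}.\tag{8}$$
The rows of the bracket sum to zero, and its entries are at most $2\sum_k|D_k|\le\sum_k(1+|D_k|^2)$ in absolute value. So $Q_\lambda$ is stochastic, positive and analytic. The gates are distinct because $D_K\ne0$ and $q\neq e_2$.

**Step II: the first transition.** We claim that
$$\alpha_1Q_\lambda=(\alpha_1\mathbf 1^\top)\,q,\tag{9}$$
which does not depend on $\lambda$.

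In Cases 1 and 2, $\alpha_1D_{j_0}=0$ by definition. Moreover $\alpha_1B^{-1}=\int qAE\,d\nu\in U_{j_0}$, so $\alpha_1D_k=0$ for $k>j_0$. In Case 3, $\alpha_1D_k=0$ for $1<k<K$, and $\alpha_1(D_1-\lambda D_K)=0$. This proves (9). Hence $\beta_2$ is a positive multiple of $qA$, and $W_2=U_{j_0}$.

We also need $\alpha_2D_{j_0}(z_2)\neq0$ almost everywhere. In Case 3 this quantity is positive. In Cases 1 and 2 it is analytic. If it vanished identically, $\alpha_{2,1}/\alpha_{2,2}$ would depend on $z_2$ alone. Up to a function of $z_2$, this ratio is $\exp((\eta_1-\eta_2)(z_1)\cdot z_2)$ in Case 1, where $\eta_1,\eta_2$ belong to the classes of regimes 1 and 2. In Case 2 it is $(1+\exp(z_1^{(1)}))^{-1}$. Both depend on $z_1$.

**Step III: one dimension per step.** Suppose that $t\ge2$, $j_0\le j<K$, $\beta_t\in U_j$, and $\alpha_tD_j\ne0$ almost everywhere. By (6), $\alpha_tD_k=0$ for all $k>j$. By (8), $\beta_{t+1}$ is then a combination of $qA$ and $e_{j_0+1},\dots,e_{j+1}$, so it lies in $U_{j+1}$. Furthermore,
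$$\beta_{t+1,j+1}-\beta_{t+1,r(j+1)}=\zeta\,A_{j+1,j+1}\;\alpha_tD_j\neq0\quad\text{almost everywhere.}$$
Thus $\beta_{t+1}\notin U_j$, and $\alpha_{t+1}D_{j+1}\ne0$ by (6). By induction,
$$W_t=U_{j_0+t-2}\qquad(2\le t\le K-j_0+2).$$

In particular $\alpha_tD_K=0$, and so $\alpha_t(Q_\lambda-Q_{\lambda'})=0$, for $2\le t\le K-j_0+1$. By (9) and Lemma A.1, the models share the law of $z_{1:K-j_0+2}$. Since $W_{K-j_0+2}=\mathbb R^K$, each has $H=K-j_0+3$. Cases 1 and 3 prove (i).

**Step IV: gates that are never identified.** Let $c<K$. Take $q\propto\mathbf 1A^{-1}$, the initial law in (7), and
$$Q_\lambda=\mathbf 1^\top q-\lambda\zeta\, d_K(e_2-q),\qquad \zeta=\frac{\prod_lq_l}{2(1+|d_K|^2)},\qquad\lambda\in[1,2].$$
As in Step II, $\alpha_1d_K=0$. If $\alpha_td_K=0$, then $\beta_{t+1}\propto\mathbf 1$, and (6) gives $\alpha_{t+1}d_K=0$. So no $\alpha_t$ depends on $\lambda$, which proves (ii).

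**Step V: stationarity.** For stable regimes, the Feller kernel $\sum_kq_k(z)g_k(y\mid z)$ satisfies $\mathbb E[\,|y|\mid z]\le\rho|z|+C_1$ for a constant $C_1$. By the Krylov–Bogolyubov theorem it has an invariant law, which we take as $\nu$. In Cases 1 and 2 and in Step IV, $z_1$ then has law $\nu$. By (7) and (9), $(s_2,z_2)$ has the same law as $(s_1,z_1)$. The chain is therefore stationary. It is ergodic because its transition density is positive. ∎

### A.4 Proof of Theorem 3.4

**Step I: the construction.** Put $\delta=\epsilon/3<1/6$. Let $\delta_j=\delta$ for $j<K-1$, and let $\delta_{K-1}=\lambda\delta$. With $\sigma_j=p_j/(p_j+p_{j+1})$, let $P(z)$ be the tridiagonal stochastic matrix with
$$P_{j,j+1}=\delta_j\sigma_j(1-\sigma_j),\qquad P_{j+1,j}=\delta_j\sigma_j^2 .$$
It satisfies $p_jP_{jk}=p_kP_{kj}$ and $P_{kk}\ge1-2\delta$. Define
$$Q_\lambda=(1-\delta p_1)P+\delta p_1\mathbf 1^\top e_1 .$$
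This gate is analytic and its diagonal entries are at least $1-3\delta$. So (A4) holds on $\mathbb R^2$.

Let $D(z)=\operatorname{diag}p(z)$. For the regimes (2), $G(y\mid z)$ is a scalar multiple of $D(z)^{-1}D(y)$. We can therefore write $\alpha_t\propto\gamma_tD(z_t)$, where by reversibility
$$\gamma_{t+1}=\gamma_tDQ_\lambda D^{-1}=(1-\delta p_1)\,\gamma_tP^\top+\delta\,(\gamma_t\cdot p)\,e_1,\tag{10}$$
with all functions evaluated at $z_t$. For $t\ge2$, $\gamma_t$ is a positive multiple of $\beta_t$.

With $\phi$ the standard normal density, take
$$\gamma_1=\mathbf 1-\delta\,e_1(P^\top)^{-1},\qquad \alpha_1=\frac{\phi}{1-\delta p_1}\,\gamma_1D .$$
In the maximum row-sum norm, $\|P^{-1}\|\le(1-4\delta)^{-1}<3$, so $\gamma_1$ is positive. We have $\gamma_1P^\top=\mathbf 1-\delta e_1$, and $pP=p$ gives $\gamma_1\cdot p=1-\delta p_1$. Hence the entries of $\alpha_1$ sum to $\phi$, and (10) gives
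$$\gamma_2=(1-\delta p_1)\mathbf 1,\qquad\alpha_1Q_\lambda=\phi\,p .$$
Neither expression depends on $\lambda$.

**Step II: agreement up to length $K+1$.** Let $F_j=\{x\in\mathbb R^K:x_j=\dots=x_K\}$. The linear map in (10) sends $F_j$ into $F_{j+1}$ for $j<K$. Its restriction to $F_{K-1}$ does not depend on $\lambda$, because $\lambda$ only multiplies $x_{K-1}-x_K$.

Since $\gamma_2\in F_1$, we have $\gamma_t\in F_{K-1}$ for $2\le t\le K$. By Lemma A.1, the law of $z_{1:K+1}$ does not depend on $\lambda$.

**Step III: verification of (A5).** Use the history (3) for regime $i$, with $z^*=(L,0)$. We choose $L$, then $T^*$, then $\tau$. The margin condition holds for all large $\tau$, as in Proposition 3.5.

Fix $L$ and $T^*$, and let $\tau\to\infty$. The product $v_i\cdot v_j$ decreases strictly as $j$ moves away from $i$. So at every time $t<T^*$, we have $\sigma_j\to1$ for $j<i$ and $\sigma_j\to0$ for $j\ge i$. Also $p(z_t)$ converges to a probability vector $\bar p$.

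Divide each step of (10) by $1-\delta p_1$. The rescaled vectors converge to vectors $x^{(t)}$ with $x^{(2)}=\mathbf 1$ and
$$x^{(t+1)}_j=\begin{cases}x^{(t)}_1+\dfrac{\delta\,(x^{(t)}\cdot\bar p)}{1-\delta\bar p_1},& j=1,\\[2mm] (1-\delta_{j-1})\,x^{(t)}_j+\delta_{j-1}\,x^{(t)}_{j-1},&2\le j\le i,\\[1mm] x^{(t)}_j,&j>i.\end{cases}$$
By induction, $1\le x^{(t)}_j\le x^{(t)}_1$ for all $j$, and $x^{(t)}_j=1$ for $j>i$. Consequently,
$$x_1^{(t)}+\delta\le x^{(t+1)}_1\le2x^{(t)}_1,\qquad x^{(t+1)}_j\ge\tfrac\delta2\,x^{(t)}_{j-1}\quad(2\le j\le i).$$
Put $\kappa=(\delta/4)^K$ and $x=x^{(T^*)}$. For $T^*\ge K+1$, these inequalities give
$$x_i\ge\kappa x_1,\qquad x_1\ge1+\delta(T^*-2).$$

The first coordinate of $v_k$ increases strictly with $k$. We can therefore choose $L$ so that $\sum_{j<i}p_j(z^*)<\kappa p_i(z^*)/2$ for all $i$. Next choose $T^*\ge K+1$ so that $\kappa(1+\delta(T^*-2))p_i(z^*)>2$ for all $i$. At $z^*$,
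$$\sum_{j\ne i}x_jp_j\le x_1\sum_{j<i}p_j+1<\kappa x_1p_i\le x_ip_i .$$
The limiting posterior of regime $i$ thus exceeds $1/2$. The inequality is strict, so it holds for all $i$ at some large finite $\tau$. This proves (i).

The $K$ posteriors form a strictly diagonally dominant matrix, so the $K$ vectors $\beta_{T^*}$ are linearly independent. They lie in $W$, because $\beta_{T^*}$ is continuous in the history. Hence $W=\mathbb R^K$, and Theorem 3.2 gives $H\le K+2$. With Step II, this proves (ii).

**Step IV: total variation.** By Step II we may assume $T\ge K+2$. The density of $z_{1:T}$ is
$$\alpha_2\prod_{t=2}^{T-1}\big[Q_\lambda(z_t)\,G(z_{t+1}\mid z_t)\big]\mathbf 1^\top .$$
Write each gate as $I+(Q_\lambda-I)$ and expand. In the coordinates of (10), a factor $I$ leaves the vector unchanged, and a factor $Q_\lambda-I$ sends $F_j$ into $F_{j+1}$. If a term has at most $K-1$ factors $Q_\lambda-I$, each of them acts on a vector in $F_{K-1}$. Such a term does not depend on $\lambda$.

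The rows of $Q_\lambda-I$ have $\ell^1$ norm at most $2\epsilon$, so a term with $j$ such factors has $L^1$ norm at most $(2\epsilon)^j$. The total variation distance between any two of the laws is therefore at most
$$\sum_{j\ge K}\binom Tj(2\epsilon)^j\le\sum_{j\ge K}\Big(\frac{6\epsilon T}{K}\Big)^j\le2\Big(\frac{6\epsilon T}{K}\Big)^K ,$$
using $6\epsilon T/K\le1/2$. This proves (iii). ∎

### A.5 Proof of Theorem 3.6

Lemma A.1 holds for these gates with the same proof. Let $\chi:\mathbb R^m\to[0,1]$ be smooth and positive exactly on the open unit ball. With $g_k=g_k(z\mid x)$, define
$$d(x,z)=\frac{(g_2,-g_1)^\top}{g_1+g_2},\qquad Q(x,z)=\tfrac12\mathbf 1^\top\mathbf 1+\tfrac18\big[\chi(z)\mathbf 1^\top+\chi(z-x)\,d(x,z)\big](1,-1).$$
This matrix is stochastic, with entries at least $1/4$. Let $s_1$ be uniform and let $z_1\sim g_{s_1}(\cdot\mid0)$.

Let $w_t$ be the conditional law of $s_t$ given $z_{1:t-1}$, and put $b_t=w_{t,1}-w_{t,2}$. The filter at time $t$ is proportional to $w_tG(z_t\mid z_{t-1})$. Its product with $d(z_{t-1},z_t)$ is therefore $\kappa_tb_t$ for some $\kappa_t>0$. Hence
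$$b_1=0,\qquad b_{t+1}=\tfrac14\big[\chi(z_t)+\chi(z_t-z_{t-1})\,\kappa_tb_t\big].$$
By induction, $b_{t+1}\ge0$, and $b_{t+1}>0$ implies $|z_t|<t$.

**No finite length suffices.** Fix $T$ and a point $x_0$ with $|x_0|>T+1$. Put
$$Q'(x,z)=Q(x,z)+\tfrac18\chi(x-x_0)\,d(x,z)\,(1,-1).$$
This is a smooth positive gate that differs from $Q$ on an open set. If $t\le T$ and $\chi(z_{t-1}-x_0)>0$, then $|z_{t-1}|>T$, so $b_t=0$. Thus $\alpha_t(Q-Q')=0$ for all $t\le T$, and the laws of $z_{1:T}$ agree.

**The whole process suffices.** Fix $x$ and an integer $t>|x|+3$, and consider histories with $z_{t-1}=x$. Those with $|z_{t-2}-x|>1$ have $b_t=\chi(x)/4$. Those that start in the open unit ball and reach $x$ by steps shorter than one have $b_t>\chi(x)/4$. Both conditions define non-empty open sets of $z_{1:t-2}$.

Distinct probability vectors in $\mathbb R^2$ are linearly independent, and remain so after multiplication by $G(z\mid x)$. If another model has the same law at every length, Lemma A.1 gives $\alpha_t(Q-Q')=0$ almost everywhere for all $t\ge2$. By Fubini's theorem, for almost every $(x,z)$ two independent vectors annihilate $(Q-Q')(x,z)$. Hence $Q=Q'$ almost everywhere. ∎
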